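\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\Tr}{\mathop{\rm Tr}\nolimits}
\newcommand{\ii}{{\rm i}}
\begin{document}
\begin{center}
{\LARGE\bf How many samples are needed before quantum correlations help in state estimation?\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine when a joint measurement of $n$ samples of a nondegenerate state gives a smaller mean square error than the best measurement of single samples. For almost every finite-dimensional family with several parameters, two samples are enough for every weight matrix. In general no fixed number is enough. For every $n$ we construct a family for which joint measurements of up to $n$ samples give no gain at all, although larger joint measurements reduce the error by an arbitrarily large factor. We also identify the finite-dimensional families without any gain, and treat the displaced and the squeezed thermal states.
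\end{abstract}

\section{Introduction}
Classical Fisher information is additive over independent samples. In quantum estimation it depends on the measurement, and there are two cases. In the non-quantum correlation case the samples are measured one by one, possibly adaptively. In the quantum correlation case they are measured as one system. Let $C^n(G)$ be the attainable Cram\'er-Rao type bound for $n$ samples and a weight matrix $G$. Hayashi \cite{H98} expressed the optimal coefficients of the mean square error (MSE) in the two cases as
\[
C^{NQC}(G)=C^1(G),\qquad C^{QC}(G)=\liminf_{n\to\infty}nC^n(G).
\]
They coincide for the amplitude of a displaced thermal state \cite{YL,Hol}. He stated, without proof, that they differ when the photon number is also unknown. This leaves the general question: when do correlations between samples help, and how many samples must be correlated before they do?

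Much is known about the far end of the sequence $nC^n$. Its limit is the Holevo bound \cite{HM,YFG,YCH}, which pure states attain with one sample \cite{Mat}. For a fixed weight, attainment with one sample was characterized by Niu et al.\ \cite{Niu}. For nondegenerate states in finite dimension, a gap to the Holevo bound never closes at finite $n$ \cite{Gap,Li}. Rates of convergence for compatible families are given in \cite{ASW}, and the size of the gap is studied in \cite{Das}. These results do not tell whether the sequence moves away from its first term by a given $n$. Gains with two samples have been shown for particular families \cite{GM,Hou,Con}, and can be computed numerically \cite{HO,ZH}. We know of no general criterion for them.

We obtain the following results.
\begin{enumerate}
\item If two samples give no gain, the optimal measurement of one sample satisfies a rigid algebraic identity (Theorem \ref{two}). In finite dimension this gives a necessary and sufficient condition for every $n$ (Theorem \ref{crit}). For almost every family, two samples help for every $G$ (Theorem \ref{generic}).
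\item Nevertheless, for every $n$ there are $d$-parameter families with
\[
C^1=2C^2=\cdots=nC^n=\Bigl(1+\frac{d-1}{576\,n}\Bigr)C^{QC},
\]
where $d$ is as large as we please. At the maximally mixed state the order $d/n$ is the largest possible (Theorem \ref{hidden}). Thus no plateau of $nC^n$, however long, shows that the limit is near. This is a counterpart for estimation of the phenomena found by Watrous \cite{Wat} for distillation and by Cubitt et al.\ \cite{Cub} for the quantum capacity.
\item In finite dimension, any noncommutativity of the symmetric logarithmic derivatives (SLDs) produces a gain for some $G$ (Theorem \ref{comm}).
\item For the displaced thermal states with unknown photon number, two samples help for every $G$. For the complex squeezing of a thermal state, no number of samples helps for any $G$ (Theorems \ref{disp} and \ref{sq}).
\end{enumerate}

\section{Estimation Theory for Finitely Many Samples}
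We work at one point $\theta$ of a family $\{\rho_\theta\mid\theta\in\Theta\subset{\bf R}^d\}$ on a separable Hilbert space ${\cal H}$. As in \cite{H98}, $\rho=\rho_\theta$ is nondegenerate, that is, its kernel is zero. Put $A\circ B=(AB+BA)/2$. The derivatives $D_i=\partial\rho_\theta/\partial\theta^i$ are linearly independent, and $D_i=L_i\circ\rho$, where the SLDs $L_i$ are symmetric and $L_i\rho^{1/2}$ is Hilbert-Schmidt. For $c\in{\bf C}^d$ we write $D_c=\sum_ic_iD_i$, and similarly for other $d$-tuples.

The score $s=(s_i)$ of a POVM $M$ is the density of $\tr D_iM(\cdot)$ with respect to $\tr\rho M(\cdot)$. Its Fisher information matrix is $J^M={\rm E}[ss^T]$. We have $J^M\le J^S$, where $J^S_{ij}=\tr D_iL_j$. For the family $\{\rho_\theta^{\otimes n}\}$ put
\begin{gather*}
{\cal J}_n=\{J\mid 0\le J\le J^M/n\hbox{ for some POVM $M$ on }{\cal H}^{\otimes n}\},\\
nC^n(G)=\inf_{0<J\in{\cal J}_n}\Tr GJ^{-1},\qquad F_n=n\sup_{J\in{\cal J}_n}\Tr J .
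\end{gather*}
The weight $G$ is always real and positive definite. We take the formulas in the Introduction as the definitions of $C^{NQC}$ and $C^{QC}$. Repeating a measurement gives ${\cal J}_1\subset{\cal J}_n\subset{\cal J}_{mn}$ and $F_{m+n}\ge F_m+F_n$. Hence
\[
C^{NQC}(G)\ge nC^n(G)\ge C^{QC}(G)\ge\Tr G(J^S)^{-1},
\]
and $F_n=nF_1$ implies $F_m=mF_1$ for all $m\le n$. The numbers $F_n$ also make sense for linearly dependent $D_i$, and Theorems \ref{two} and \ref{crit} do not need independence.

\subsection{Non-quantum correlation case}
We first replace the MSE by a linear criterion.

\begin{lemma}\label{lin}
The sets ${\cal J}_n$ are convex and compact. Let $M_*$ attain $C^1(G)$, and put $J_*=J^{M_*}$ and $W=J_*^{-1}GJ_*^{-1}$. Change the coordinates so that $D$ becomes $W^{1/2}D$. In the new coordinates $G=J_*^2$, $C^1(G)=\Tr J_*=F_1$, and
\[
nC^n(G)=C^1(G)\iff F_n=nF_1 .
\]
Conversely, a POVM $M$ attaining $F_1$ with $J^M>0$ attains $C^1((J^M)^2)$.
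\end{lemma}
\begin{proof}
Convexity follows by choosing a POVM at random and recording the choice. For compactness it suffices to treat $n=1$. Let $J^{M_k}\to J$, and replace the outcome of each $M_k$ by its score $x\in{\bf R}^d$. The second moments are bounded by $J^S$ and $\rho$ is nondegenerate. Hence the measures $\tr AM_k(\cdot)$ are tight for every trace class $A\ge0$, and a subsequence converges weakly to a POVM $M$. By the Schwarz inequality,
\[
\int_{|x|>R}|x|\,|\tr D_iM_k(dx)|\le\bigl(\Tr J^S\cdot\tr L_i\rho L_iM_k(\{|x|>R\})\bigr)^{1/2},
\]
which tends to zero uniformly in $k$ as $R\to\infty$. So $M$ satisfies ${\rm E}[xs^T]=J$ and ${\rm E}[xx^T]\le J$. Now ${\rm E}[(x-s)(x-s)^T]\ge0$ gives $J^M\ge J$.

The function $\Tr GJ^{-1}$ is convex and has gradient $-W$ at $J_*$. Thus $J_*$ minimizes it on ${\cal J}_n$ if and only if $J_*$ maximizes $\Tr WJ$ there. This gives the remaining assertions.
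\end{proof}

For a POVM $M$ on ${\bf R}^d$ with finite second moment put
\begin{equation}\label{f}
f(M)=\int\tr\,(2D_x-|x|^2\rho)\,M(dx)=\Tr J^M-{\rm E}|x-s(x)|^2 .
\end{equation}
Then $\max f=F_1$. The maximizers are the POVMs which attain $F_1$ and whose outcome is their score. In particular their outcome has mean zero. If we apply a maximizer to $n$ samples and add the outcomes, the functional $f$ of the $n$-sample family takes the value $nF_1$.

\subsection{Two-sample case}
Let $M$ be a maximizer of $f$. By Naimark's theorem it is the compression of the joint spectral measure of commuting self-adjoint operators $X_1,\ldots,X_d$ on a space containing ${\cal H}$. Extend $\rho$ and $D_i$ by zero, and put
\begin{equation}\label{uy}
u_i=D_i-X_i\circ\rho,\qquad y_i=\frac{\ii}{2}[X_i,\rho].
\end{equation}
These operators are self-adjoint and of trace class, since $X_i\rho^{1/2}$ is Hilbert-Schmidt. Let ${\cal Z}=\{c\in{\bf R}^d\mid y_c=0\}$ and $r=\dim{\cal Z}^\perp$.

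\begin{theorem}\label{two}
If $F_2=2F_1$, then
\begin{equation}\label{iso}
\sum_i(u_i\otimes y_i+y_i\otimes u_i)=0 .
\end{equation}
Consequently there is a real antisymmetric map $B$ on ${\cal Z}^\perp$ such that
\begin{equation}\label{B}
D_c=X_c\circ\rho+y_{Bc},\qquad c\in{\cal Z}^\perp .
\end{equation}
If moreover $\dim{\cal H}<\infty$, then $M$ is a projection-valued measure on ${\cal H}$ itself, and it is the only maximizer of $f$.
\end{theorem}
\begin{proof}
Let $Q$ be the spectral projection of $X$ for $\{|x|\le R\}$, and let $H=QHQ$ be bounded and self-adjoint. Conjugating the spectral measure by $e^{\ii tH}$ changes only its part on the range of $Q$, where $X$ is bounded. As $[X_i^2,\rho]=2[X_i,X_i\circ\rho]$, the derivative of $f$ at $t=0$ is $2\ii\tr H\sum_i[X_i,Qu_iQ]$. By optimality,
\begin{equation}\label{stat}
\sum_i[X_i,Qu_iQ]=0 .
\end{equation}
By assumption the operators $X_i\otimes I+I\otimes X_i$ give a maximizer for two samples. For them $u_i$ is replaced by $u_i\otimes\rho+\rho\otimes u_i$. We repeat the argument with $Q\otimes Q$ in place of $Q$. After compression by $Q\otimes Q$ we obtain
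\[
\sum_i\bigl([X_i,u_i]\otimes\rho+\rho\otimes[X_i,u_i]+u_i\otimes[X_i,\rho]+[X_i,\rho]\otimes u_i\bigr)=0 .
\]
The first two sums vanish by (\ref{stat}). Letting $R\to\infty$ gives (\ref{iso}).

Rotate the coordinates so that $y_1,\ldots,y_r$ are linearly independent and the other $y_i$ vanish. Choose bounded self-adjoint $E_j$ with $\tr E_jy_i=\delta_{ij}$ for $i,j\le r$. Pairing one factor of (\ref{iso}) with $E_j$ gives $u_j=-\sum_{i\le r}(\tr E_ju_i)y_i$. Pairing both factors shows that the coefficients are antisymmetric. This is (\ref{B}).

Now let $\dim{\cal H}<\infty$. Then the score, and hence $X$, is bounded. Let $\Pi$ be the projection onto ${\cal H}$ and $\xi_i=(I-\Pi)X_i\Pi$. The corresponding blocks of $u_i$ and $y_i$ are $-\xi_i\rho/2$ and $\ii\xi_i\rho/2$. So (\ref{iso}) gives $\sum_i\xi_i\otimes\xi_i=0$. Take any vectors $\phi,\psi$ and put $c_i=\langle\phi,\xi_i\psi\rangle$. Then $\xi_c=0$. The operator $X_c$ is normal, so
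\[
\tr\xi_{\bar c}^*\xi_{\bar c}-\tr\xi_c^*\xi_c=\tr\Pi[X_c,X_c^*]\Pi-\tr[\Pi X_c\Pi,\Pi X_c^*\Pi]=0 .
\]
Thus $\xi_{\bar c}=0$ and $\sum_i|c_i|^2=\langle\phi,\xi_{\bar c}\psi\rangle=0$. Therefore all $\xi_i$ vanish, and $M$ is projection-valued. The average of two maximizers is a maximizer, and projection-valued measures are extreme. This proves uniqueness.
\end{proof}

A measurement with at most $\dim{\cal H}$ outcomes has a Fisher information matrix of rank less than $\dim{\cal H}$. So Lemma \ref{lin} and Theorem \ref{two} give
\begin{equation}\label{many}
d\ge\dim{\cal H}\quad\Longrightarrow\quad 2C^2(G)<C^1(G)\ \hbox{ for every }G .
\end{equation}

For $r=d$, equation (\ref{B}) has the form of the Lagrange equation of the Holevo bound \cite{Yam,Niu}. There the multiplier is constrained by $\|B\|\le1$. Two samples force the equation, and we shall see in (\ref{prod}) that the constraint is forced as $n\to\infty$.

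\subsection{$n$-sample case}
Let $\dim{\cal H}<\infty$. For commuting Hermitian operators $X_i$ on ${\cal H}$ define $u_i,y_i$ by (\ref{uy}). Let $X_i^{(n)}$ be the sum of the copies of $X_i$ on the $n$ samples. Let $u_i^{(n)}$ be the sum of the $n$ operators $\rho\otimes\cdots\otimes u_i\otimes\cdots\otimes\rho$. For $z\in{\bf R}^d$ put
\[
K_n(z)=\sum_i\Bigl((X_i^{(n)}-z_i)\rho^{\otimes n}(X_i^{(n)}-z_i)+2(X_i^{(n)}-z_i)\circ u_i^{(n)}\Bigr).
\]

\begin{theorem}\label{crit}
The spectral measure of $X^{(n)}$ maximizes $f$ for $n$ samples if and only if $K_n(z)\ge0$ for all $z$. For $n\ge2$, we have $F_n=nF_1$ if and only if some commuting Hermitian $X_1,\ldots,X_d$ have this property. In that case their spectral measure is the maximizer for one sample, $\tr K_1(0)=F_1$, and every $E\ge0$ with $\tr E\rho=1$ satisfies
\begin{equation}\label{prod}
(n-1)\sum_i\bigl((\tr Eu_i)^2-(\tr Ey_i)^2\bigr)\le\tr EK_1(0).
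\end{equation}
\end{theorem}
\begin{proof}
The first assertion is the optimality condition of Holevo and of Yuen, Kennedy and Lax \cite{YKL} for the functional (\ref{f}). It suffices to verify it for $n=1$. Let $\{P_x\}$ be the spectral measure of $X$. Since $K_1(z)=K_1(0)-2D_z+|z|^2\rho$, every $M$ satisfies
\[
f(M)=\tr K_1(0)-\int\tr K_1(x)M(dx).
\]
The Hermitian part of $\sum_xK_1(x)P_x$ is zero, because $2X_i\circ(X_i\circ\rho)=X_i\rho X_i+X_i^2\circ\rho$. Hence $f(P)=\tr K_1(0)$, and $K_1\ge0$ is sufficient. For necessity, take $E\ge0$ and the POVM $(I-\epsilon E)^{1/2}P(\cdot)(I-\epsilon E)^{1/2}+\epsilon E\delta_z$. The derivative of $f$ at $\epsilon=0$ is $-\tr EK_1(z)$.

If $F_n=nF_1$, Theorem \ref{two} provides $X$ on ${\cal H}$, and $X^{(n)}$ is a maximizer. Conversely, if $X^{(n)}$ is a maximizer, then
\[
F_n=nf(P)-n(n-1)\sum_i(\tr\rho X_i)^2\le nF_1\le F_n ,
\]
so equality holds throughout.

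Finally, let $\alpha,\mu,\nu\in{\bf R}^d$ have the components $\tr E(X_i\circ\rho)$, $\tr Eu_i$, $\tr Ey_i$. For $z=n(\alpha+\mu)$, separating the terms on one sample from those on two samples gives
\[
\tr E^{\otimes n}K_n(z)=n\tr EK_1(0)+n(n-1)(|\alpha|^2+|\nu|^2+2\alpha\cdot\mu)-n^2|\alpha+\mu|^2 .
\]
The left side is nonnegative, and (\ref{prod}) follows.
\end{proof}

\section{Finite-dimensional families}
In this section ${\cal H}={\bf C}^k$.

\subsection{Generic families}
\begin{theorem}\label{generic}
Let $\rho$ have distinct eigenvalues and let $d\ge2$. For all $(D_1,\ldots,D_d)$ outside a closed set of Lebesgue measure zero, $2C^2(G)<C^1(G)$ holds for every $G$.
\end{theorem}
\begin{proof}
By (\ref{many}) we may assume $k\ge d+1$. Suppose that $2C^2(G)=C^1(G)$ for some $G$, and apply Theorem \ref{two} to $W^{1/2}D$. We show that $D$ lies in one of three semialgebraic sets of dimension less than $d(k^2-1)$. Their closures have measure zero. Matrices are written in the eigenbasis of $\rho$.

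(a) Let $r=d$. By (\ref{B}), $D$ is determined by $X$, $B$ and $W$. The commuting tuples with $\tr\rho X_i=0$ depend on at most $k(k-1)+d(k-1)$ real parameters, and $(B,W)$ on $d^2$. The codimension is at least $(d-1)k(k-1)-d^2\ge d(d^2-d-1)>0$.

(b) Let $0<r<d$, and take $0\ne c\in{\cal Z}$. Then $X_c$ is diagonal. It is not scalar, since its variance is $c^TJ_*c>0$. It commutes with $\rho$ and all $X_i$, hence with the right side of (\ref{B}). So some nonzero real combination of the $D_i$ is block diagonal for a nontrivial partition of the eigenbasis. For each combination this imposes at least $2(k-1)$ real linear conditions. Up to scale, the combination has only $d-1$ parameters.

(c) Let $r=0$. Then all $X_i$ are diagonal. The diagonal entries of $K_1(z)\ge0$ show that those of $u_i$ vanish. So the joint eigenvalues of $X$ are $W^{1/2}s_j$, where $s_j=D_{jj}/\rho_{jj}\in{\bf R}^d$. Equation (\ref{stat}) becomes $(s_j-s_l)^TWD_{jl}=0$ for $j<l$. Outside a set of lower dimension the $s_j$ are distinct. For each $W$ we then have $k(k-1)\ge d(d+1)$ independent real conditions on the off-diagonal entries, while $W$ has $d(d+1)/2$ parameters.
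\end{proof}

\subsection{Families without any gain}
It is well known that one POVM attains $J^S$ only if the SLDs commute. In the next theorem the POVM may depend on $G$, and it only has to attain $C^{QC}(G)$. The case $\tr\rho[L_i,L_j]=0$, in which $C^{QC}$ is the SLD bound, is known (see \cite{ASW}). The general case is different in nature, since the statement is false in infinite dimension \cite{YL}.

\begin{theorem}\label{comm}
We have $C^{NQC}(G)=C^{QC}(G)$ for every $G$ if and only if $[L_i,L_j]=0$ for all $i,j$.
\end{theorem}
\begin{proof}
If the SLDs commute, their joint measurement attains $J^S$. Conversely, assume the equality. The set $\{J^{-1}\mid0<J\in{\cal J}_1\}$ is closed, convex and upward closed, by Lemma \ref{lin} and the operator convexity of the inverse. The separation theorem then gives ${\cal J}_n={\cal J}_1$ for all $n$. Hence $F_n=nF_1$ holds for every pair of real linear combinations of the $D_i$. We prove $[L_1,L_2]=0$.

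Give the matrices the inner product $\langle A,A'\rangle=\tr A^*(\rho\circ A')$, and define $\Delta$ by $\rho\circ\Delta A=[\rho,A]/2$. Then $\Delta$ is self-adjoint. Its eigenvalues are $(p-p')/(p+p')$, where $p,p'$ are eigenvalues of $\rho$, so $\|\Delta\|<1$. For $v\in{\bf C}^2$ and real $\beta$ with $|\beta|\,\|\Delta\|<1$ put
\begin{gather*}
A_\beta(v)=(I+\beta\Delta)^{-1}(v_1L_1+v_2L_2),\\
h_\beta(v)=\langle A_\beta(v),\Delta A_\beta(v)\rangle=\tfrac12\tr\rho[A_\beta(v),A_\beta(v)^*].
\end{gather*}
The $A_\beta(v)$ are the $\beta$-logarithmic derivatives of \cite{Yam}. Differentiation gives $\partial_\beta h_\beta(v)=-2\langle A_0(v),\Delta^2(I+\beta\Delta)^{-3}A_0(v)\rangle$. So $h_\beta(v)$ is strictly decreasing in $\beta$ unless $\Delta A_0(v)=0$.

We claim that for each $v$ there is $\beta(v)\in[-1,1]$ such that $A_{\beta(v)}(v)$ is normal. Apply Theorems \ref{two} and \ref{crit} to the pair whose SLDs are the real and imaginary parts of $A_0(v)$. Letting $n\to\infty$ in (\ref{prod}) gives $|\tr Eu|\le|\tr Ey|$ for $E\ge0$, where both sides are norms in ${\bf R}^2$. As $u_i$ and $y_i$ are traceless, this holds for all Hermitian $E$. Hence $\tr Eu$ is a linear contraction of $\tr Ey$. It is orthogonal to $\tr Ey$ by (\ref{iso}). Therefore $(u_1,u_2)=\beta(-y_2,y_1)$ with $|\beta|\le1$. This means $A_\beta(v)=X_1+\ii X_2$, which is normal.

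Suppose first that $\tr\rho[L_1,L_2]=0$, and take $v=(1,\ii)$. Then $h_0(v)=0=h_{\beta(v)}(v)$, so $\beta(v)=0$ or $\Delta A_0(v)=0$. In both cases $A_{\beta(v)}(v)=L_1+\ii L_2$, and its normality is our assertion.

Suppose next that $\tr\rho[L_1,L_2]\ne0$. Then the Hermitian form $h_0$ is nondegenerate and indefinite. Hence $\Delta A_0(v)\ne0$ for $v\ne0$, and $\beta(v)$ is the only zero of $\beta\mapsto h_\beta(v)$. It follows that $h_\beta$ is negative definite for $\beta>1$, and that $h_\beta(v)=0$ implies $[A_\beta(v),A_\beta(v)^*]=0$.

For small $\beta$ the form $h_\beta$ is indefinite. A Hermitian form on ${\bf C}^2$ which vanishes on the null cone of an indefinite one is a multiple of it. Thus
\[
h_\beta(w)\,[A_\beta(v),A_\beta(v)^*]=h_\beta(v)\,[A_\beta(w),A_\beta(w)^*]\qquad(v,w\in{\bf C}^2)
\]
for small $\beta$. By analyticity this holds whenever $|\beta|\,\|\Delta\|<1$. Choose such a $\beta>1$, and a basis of ${\bf C}^2$ which is orthonormal for $-h_\beta$. By polarization, its images $A_1,A_2$ satisfy $[A_i,A_j^*]=\delta_{ij}C$ with $\tr\rho C=-2$. Expansion and cyclicity of the trace give, with the Hilbert-Schmidt norm,
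\[
\tr C^2=\tr[A_1,A_1^*][A_2,A_2^*]=\|[A_1,A_2^*]\|_2^2-\|[A_1,A_2]\|_2^2\le0 .
\]
So $C=0$, a contradiction.
\end{proof}

\section{Families with a hidden gain}
The exceptional families in Theorem \ref{generic} exist, and they can hide a large gain.

\begin{theorem}\label{hidden}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] There is a two-parameter family on ${\bf C}^4$ with
\[
C^1(I)=2C^2(I)=\cdots=nC^n(I)>(n+1)C^{n+1}(I).
\]
\item[(ii)] For every odd $d\ge\max\{3,n^3\}$ there is a finite-dimensional $d$-parameter family with
\[
C^1(I)=2C^2(I)=\cdots=nC^n(I)=\Bigl(1+\frac{d-1}{576\,n}\Bigr)C^{QC}(I).
\]
Here $\rho$ is maximally mixed and $J^S$ is proportional to $I$.
\item[(iii)] If $\rho$ is maximally mixed, $n\ge2$ and $nC^n(G)=C^1(G)$, then
\[
C^1(G)\le\Bigl(1+\frac{d}{n-1}\Bigr)C^{QC}(G).
\]
\end{enumerate}
\end{theorem}

In (ii) the weight is the one given by the Bures distance. By the chain rule for Fisher information, adaptive measurements on blocks of at most $n$ samples give no gain either.

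In this section $\rho=I/k$, and $\tau$ denotes the normalized trace. We put $U_i=L_i-X_i$ and let $U_i^{(n)}$ be the sum of its copies. Then $y_i=0$ and
\begin{equation}\label{Ktr}
k^nK_n(z)=\sum_i\Bigl((X_i^{(n)}-z_i)^2+2(X_i^{(n)}-z_i)\circ U_i^{(n)}\Bigr).
\end{equation}

\subsection{A gain which begins at $n+1$ samples}
To prove (i), consider at $\theta=0$ the family
\[
\rho_\theta=\tfrac14\bigl(I+\theta^1\sigma_z\otimes I+\theta^2(I\otimes\sigma_z+\eta\,\sigma_x\otimes I)\bigr).
\]
The measurement of $X=(\sigma_z\otimes I,I\otimes\sigma_z)$ has $J^M=I$. Let $S_x,S_y,S_z$ be the sums of the Pauli matrices over the first qubits of $m$ samples. The operator $X_2^{(m)}$ commutes with them. So by (\ref{Ktr}), $K_m\ge0$ is equivalent to $(S_z-z_1)^2+w^2+2\eta wS_x\ge0$ for all real $z_1,w$. This is the spin squeezing condition (cf.\ \cite{Win})
\[
\eta^2\kappa_m\le1,\qquad\kappa_m=\sup\frac{\langle S_x\rangle^2}{{\rm Var}\,S_z},
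\]
where the supremum is over the states of $m$ qubits. Product states give $\kappa_m\ge m$. The uncertainty relation $\langle S_x\rangle^2\le{\rm Var}\,S_y\,{\rm Var}\,S_z$ gives $\kappa_m\le m^2$.

Take a state with $\langle S_x\rangle=g>0$ and ratio $\kappa\ge m$, and put $t=g/\kappa\le1$. Add a qubit with $\langle\sigma_x\rangle=t$ and ${\rm Var}\,\sigma_z=t^2$. The new ratio is $(g+t)^2/(gt+t^2)=\kappa+1$. Hence $\kappa_{m+1}\ge\kappa_m+1$. For $\eta=\kappa_n^{-1/2}$, Theorem \ref{crit} gives $F_m=mF_1$ for $m\le n$ and $F_{n+1}>(n+1)F_1$. Lemma \ref{lin} now gives (i).

\subsection{Construction of a family with a large hidden gain}
We prove (ii). Put $m=d+1$ and $\eta=1/(24\sqrt n)$. The family is constructed in the following steps.

(1) Let $\Phi$ be the unitary Fourier matrix of order $m/2$, and let
\[
T=\begin{pmatrix}0&\Phi\\ \Phi^*&0\end{pmatrix}.
\]
This is a Hermitian unitary on ${\bf C}^m$ with zero diagonal and $|T_{xx'}|\le\sqrt{2/m}$.

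(2) Put $e_j=|j\rangle\langle j|$ and $T_j=(I-e_j)T(I-e_j)$. Take anticommuting Hermitian unitaries $\gamma_1,\ldots,\gamma_m$ of order $2^{m/2}$. For real $w_j$ we have $\|\sum_jw_j\gamma_j\|^2=\sum_jw_j^2$.

(3) With $k=m2^{m/2}$, define near $\theta=0$
\[
\rho_\theta=\frac1k\Bigl(I+\sum_{j=1}^m\theta^j(e_j\otimes I+\eta\,T_j\otimes\gamma_j)\Bigr),\qquad\sum_j\theta^j=0 .
\]
We use orthonormal coordinates on this hyperplane.

The measurement $P=\{e_j\otimes I\}$ has the scores $X_\theta=\sum_j\theta^je_j\otimes I$. Since $\tau(T_j^2)=(m-2)/m$,
\begin{equation}\label{JJ}
J^P=\frac1mI,\qquad J^S=\frac{1+\eta^2(d-1)}{m}I .
\end{equation}

We show that $K_n(z)\ge0$. Call the index $x\in\{1,\ldots,m\}$ the position of a sample, and let $N_j$ be the number of samples at position $j$. Regard $z$ as a point of the hyperplane and put $\zeta_j=z_j+n/m$. The vector $(N_j-\zeta_j)_j$ lies in the hyperplane, and $N_j$ commutes with every copy of $T_j$. So (\ref{Ktr}) becomes
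\[
k^nK_n(z)=R^2+2\eta\sum_{l=1}^nO_l ,
\]
where
\[
R=\Bigl(\sum_j(N_j-\zeta_j)^2\Bigr)^{1/2},\qquad O_l=\sum_j(N_j-\zeta_j)(T_j\otimes\gamma_j)_l ,
\]
and the subscript $l$ indicates the $l$-th sample. It suffices to prove
\begin{equation}\label{goal}
\sum_l|\langle\psi,O_l\psi\rangle|\le12\sqrt n\,\|R\psi\|^2\quad\hbox{for all }\psi .
\end{equation}

The operator $O_l$ preserves the positions of the other samples. Fix them, and let $w_j$ be the number of them at $j$, minus $\zeta_j$. When the $l$-th sample is at $x$, the value of $R$ is $R(x)=|w+\delta_x|$, where $\delta_x$ is the $x$-th unit vector. In particular $R(x)^2\ge\sum_{j\ne x}w_j^2$. The $(x',x)$ block of $O_l$ is $T_{x'x}\sum_{j\ne x,x'}w_j\gamma_j$. Thus
\[
(O_l\psi)_{x'}=\sum_xT_{x'x}\Bigl(\sum_{j\ne x}w_j\gamma_j\Bigr)\psi_x-w_{x'}\gamma_{x'}\sum_{x\ne x'}T_{x'x}\psi_x .
\]
The first term defines a vector of norm at most $\|R\psi\|$, since $T$ is unitary. The rows of $T$ are unit vectors, so the second has squared norm at most $\sum_{x'}w_{x'}^2\sum_{x\ne x'}\|\psi_x\|^2\le\|R\psi\|^2$. Hence
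\begin{equation}\label{O1}
\|O_l\psi\|\le2\|R\psi\|\quad\hbox{for all }\psi .
\end{equation}
For $x\ne x'$ the triangle inequality gives $\max\{R(x),R(x')\}\ge1/\sqrt2$. Hence
\begin{equation}\label{O2}
\|(O_l)_{x'x}\|\le\sqrt{2/m}\,\min\{R(x),R(x')\}\le\frac2{\sqrt m}R(x)R(x').
\end{equation}

Let $\Sigma=\{j\mid\zeta_j>1/2\}$. If $|\Sigma|>2n$, at least $n$ positions in $\Sigma$ are always empty, so $R^2\ge n/4$. Then (\ref{O1}) gives $|\langle\psi,O_l\psi\rangle|\le4n^{-1/2}\|R\psi\|^2$, and (\ref{goal}) holds.

Let $|\Sigma|\le2n$. Let $Q_l$ be the projection onto the event that the $l$-th sample is outside $\Sigma$, and let $\bar Q_l=I-Q_l$. For $j\notin\Sigma$ we have $(N_j-\zeta_j)^2\ge N_j/4$. Therefore $\sum_lQ_l\le4R^2$, and
\[
\sum_l\|Q_l\psi\|\le2\sqrt n\,\|R\psi\| .
\]
Write $O_l=Q_lO_l+\bar Q_lO_lQ_l+\bar Q_lO_l\bar Q_l$. We apply (\ref{O1}) to the first two terms, and (\ref{O2}) with the Schwarz inequality to the third. This gives
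\[
|\langle\psi,O_l\psi\rangle|\le4\|Q_l\psi\|\,\|R\psi\|+\frac{2|\Sigma|}{\sqrt m}\|R\psi\|^2 .
\]
The sum over $l$ is at most $(8\sqrt n+4n^2/\sqrt m)\|R\psi\|^2$. Since $m\ge n^3$, this proves (\ref{goal}).

By Theorem \ref{crit} and Lemma \ref{lin}, $C^1(I)=\cdots=nC^n(I)=\Tr(J^P)^{-1}$. In view of (\ref{JJ}), it remains to show $C^{QC}(I)=\Tr(J^S)^{-1}$. This is an instance of the attainability of the Holevo bound, and here it has a short proof.

On $\ell$ samples put $S_i=\ell^{-1/2}L_i^{(\ell)}$. In the norm $\tau(A^*A)^{1/2}$, the commutators $[S_i,S_j]$ are $O(\ell^{-1/2})$. Measure $S_1,\ldots,S_d$ successively, each with a Gaussian pointer of fixed variance $\sigma^2$. The channel of the $j$-th measurement is a Gaussian average of conjugations by $e^{\ii tS_j}$. It fixes the maximally mixed state and changes $S_i$ by $O(\ell^{-1/2})$ in this norm. So the $i$-th outcome has variance $J^S_{ii}+\sigma^2$, and its mean has derivative $\sqrt\ell\,(J^S_{ii}+o(1))$ in $\theta^i$. By the classical Cram\'er-Rao inequality,
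\[
J^M_{ii}/\ell\ge(J^S_{ii}+o(1))^2/(J^S_{ii}+\sigma^2).
\]
Let $\ell\to\infty$ and then $\sigma\to0$. Since $J^M/\ell\le J^S$, we obtain $J^M/\ell\to J^S$. This proves (ii).

\subsection{Upper bound for the hidden gain}
To prove (iii), use the coordinates of Lemma \ref{lin} and the operators $X_i$ of Theorem \ref{crit}. In (\ref{prod}) take $E=k|\phi\rangle\langle\phi|$, and average over an eigenbasis $\{\phi\}$ of $U_j$. As $y_i=0$, we obtain $(n-1)\tau(U_j^2)\le F_1$. By (\ref{f}),
\[
F_1=\sum_j\tau(2L_jX_j-X_j^2)=\Tr J^S-\sum_j\tau(U_j^2).
\]
Hence $\Tr J^S\le(1+d/(n-1))F_1$. Since $G=J_*^2$ and $\Tr J_*=F_1=C^1(G)$, the Schwarz inequality gives
\[
C^{QC}(G)\ge\Tr J_*^2(J^S)^{-1}\ge\frac{F_1^2}{\Tr J^S}\ge\frac{C^1(G)}{1+d/(n-1)} .
\]
This completes the proof of Theorem \ref{hidden}.

\section{Thermal states families}
Let $a$ be the annihilation operator. Let $\rho_N$ be the thermal state with expected photon number $N>0$. It is diagonal in the number basis $\{|j\rangle\}$, with distinct eigenvalues.

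\subsection{Simultaneous estimation of amplitude and photon number}
The following theorem proves the inequality stated in \cite{H98}. It extends it to all weights and shows that two samples suffice.

\begin{theorem}\label{disp}
For the displaced thermal states with unknown complex amplitude and unknown $N$, we have $C^{NQC}(G)>2C^2(G)$ for every $G$.
\end{theorem}
\begin{proof}
By covariance we may take $\rho=\rho_N$. The SLDs have the form $L_c=\lambda(a^*a-N)+\bar\alpha a+\alpha a^*$. The derivative in $N$ is diagonal. A nonzero derivative in the amplitude has zero diagonal, and all its $(j,j+1)$ entries are nonzero.

Assume $2C^2(G)=C^1(G)$. Apply Theorem \ref{two} to an optimal $M$ in the coordinates of Lemma \ref{lin}. Since $J^M>0$, the POVM $M$ is not diagonal.

Let $r$ be odd. Then $Bc=0$ for some $c\ne0$, so $X_c\circ\rho=L_c\circ\rho$. Taking matrix elements gives $X_c|j\rangle=L_c|j\rangle$ for all $j$. The operator $L_c$ is essentially self-adjoint on the span of these vectors. Hence ${\cal H}$ reduces $X_c$, and $M$ commutes with $e^{\ii tL_c}$. If $\alpha=0$, then $M$ is diagonal. If $\alpha\ne0$, then $\ii[L_c,\rho]$ is a nonzero derivative in the amplitude, and its score is zero. Both contradict $J^M>0$.

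Let $r$ be even. For $c\in{\cal Z}$ the operator $X_c\rho$ is self-adjoint, so $X_c|j\rangle=g_j|j\rangle$ with real $g_j$. If $r=0$, this holds for all $c$, and $M$ is diagonal. If $r=2$, take $0\ne c\in{\cal Z}$. The unitaries $e^{\ii tX_c}$ commute with $\rho$ and all $X_i$. By (\ref{B}) they commute with a two-dimensional space of derivatives. One of these has a component in the amplitude, so $g_j=g_{j+1}$ for all $j$. Then $c^TJ^Mc=0$, again a contradiction.
\end{proof}

\subsection{Estimation of the complex squeezing}
Now let $N$ be known, and consider the two-parameter family
\[
\rho_\xi=S(\xi)\rho_NS(\xi)^*,\qquad S(\xi)=\exp\tfrac12(\bar\xi a^2-\xi a^{*2}),\quad\xi\in{\bf C}.
\]
Its SLDs do not commute, and their commutator is not a scalar. Still it behaves like the family of Yuen and Lax. We use the right logarithmic derivative (RLD) bound \cite{YL,Hol,H98}
\[
C^{QC}(G)\ge C^R(G)=\Tr G\,{\rm Re}\,\tilde J^{-1}+\Tr|\sqrt G\,{\rm Im}\,\tilde J^{-1}\sqrt G|,
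\]
where $\tilde J_{ij}=\tr\tilde L_i^*\rho\tilde L_j$ and $D_i=\rho\tilde L_i$.

\begin{theorem}\label{sq}
For this family, $C^{NQC}(G)=C^{QC}(G)=C^R(G)$ for every $G$.
\end{theorem}
\begin{proof}
After conjugation by $S(\xi)$ and a linear change of coordinates, we may take $\xi=0$. The RLDs span the same complex space as $a^2$ and $a^{*2}$. Let $Y_1,Y_2$ be the Hermitian elements of this space with $\tr D_iY_j=\delta_{ij}$. They form the basis dual to the RLDs, so $\tr Y_i\rho Y_j=(\tilde J^{-1})_{ij}$.

Put $X=\sqrt GY$. For one choice of sign, $A=X_1\pm\ii X_2$ equals $\mu a^{*2}+\nu a^2$ with $|\mu|>|\nu|$. Then $\tr\rho[A^*,A]>0$, and
\[
C^R(G)=\tr\rho(X_1^2+X_2^2)+|\tr\rho[X_1,X_2]|=\tr\rho A^*A .
\]
As in \cite{YL,Bel}, it suffices to extend $A$ to a normal operator. Indeed, measuring the extension and multiplying the outcome vector by $G^{-1/2}$ gives a locally unbiased estimator with weighted MSE $\tr\rho A^*A$.

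Up to a scalar factor and a phase rotation of $a$, we have $A=a^{*2}+t^4a^2$ with $0\le t<1$. Add two modes $b,c$ in the vacuum. Put $\omega=\sqrt{(1-t^2)(1+t^4)}$ and
\[
Z=a^{*2}+t^4a^2+2\omega(a^*b+t\,ac)+(1-t^2)(b^2+t^2c^2)+2t(b^*c-t^2c^*b).
\]
Every added term annihilates the vacuum of $b,c$, so $Z$ extends $A$. For quadratic operators the commutator is given exactly by the Poisson bracket. In the complex variables $(p,q,w)=(a,\bar b,c)$, the Weyl symbol of $[Z,Z^*]/4$ is
\begin{align*}
&|t^4p+t\omega w|^2+|\omega p+(1-t^2)q-t^3w|^2+|t\omega p+tq+t^2(1-t^2)w|^2\\
&\qquad-|p+\omega q|^2-t^2|w|^2-t^6|q|^2 .
\end{align*}
On substituting the value of $\omega^2$, all six coefficients of this form vanish. So the real and imaginary parts of $Z$ are commuting quadratic Hamiltonians. They generate commuting subgroups in the metaplectic representation, and $Z$ has a normal closure.
\end{proof}

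\section{Conclusion}
We have characterized, for nondegenerate states in finite dimension, when a joint measurement of $n$ samples improves on measurements of single samples. Two samples are generically enough, yet an arbitrarily large gain can be absent up to any prescribed number of samples.

Two questions remain. The upper bound in Theorem \ref{hidden}(iii) is proved only at the maximally mixed state, and we do not know the largest hidden gain for a general state. We also do not know whether, when the SLDs do not commute and the weight may be chosen freely, a number of samples independent of the finite-dimensional family always reveals a gain.

\end{document}
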